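# Self-Avoiding Walk Graph Kernels: A Sharp Threshold for Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk graph kernels overweight walks that revisit vertices, while the kernel that keeps only self-avoiding walks is NP-hard to evaluate exactly. We locate the point at which it becomes hard to approximate. For geometric decay $\lambda$ and any nonnegative, positive semi-definite edge kernel, we give a randomized algorithm that computes the normalized self-avoiding walk kernel to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, provided that $\lambda\rho\le1$ for both graphs. Here $\rho$ is the spectral radius of the weight matrix of a graph's direct product with itself. No spectral gap, degree bound or length limit is needed. Replacing $1$ by any larger constant makes the problem NP-hard.

For undirected graphs and edge kernels bounded by one, the threshold is $\lambda=(\Delta-1)^{-2}$ at maximum degree $\Delta\ge3$. On subgraphs of $\mathbb Z^d$ it is the inverse square of the connective constant, with the critical value itself left open for $d=2,3,4$. We also obtain a fully polynomial randomized approximation scheme for the total weight of the simple paths between two vertices, for every nonnegative weight matrix of spectral radius at most one.

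**Keywords:** Graph Kernels, Self-Avoiding Walks, Tottering, Approximate Counting, Computational Phase Transitions.

## 1. Introduction

This section describes the problem and our results, and fixes notation.

### 1.1 Background

Random walk kernels compare two graphs by adding up the similarities of their walks (Gärtner et al., 2003; Kashima et al., 2003). Vishwanathan et al. (2008) gave these kernels a common form, with edge features in a reproducing kernel Hilbert space (RKHS), and accelerated their evaluation. They close with a dilemma. Convergence can force the decay parameter $\lambda$ to be so small that long walks hardly count. If the matrices are normalized instead, walks that shuttle between a few vertices dominate, an effect known as *tottering*. Self-avoiding walks would remove this effect, but the authors set them aside as intractable.

Exact evaluation is indeed NP-hard (Gärtner et al., 2003; Borgwardt and Kriegel, 2005). The available substitutes forbid only immediate reversals (Mahé et al., 2004), keep only shortest paths (Borgwardt and Kriegel, 2005), or bound the length (Giscard and Wilson, 2017). Faster algorithms for random walk kernels (Ahmadinejad et al., 2019; Iamaletdinov et al., 2026) still sum over walks with repetitions.

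The underlying counting problem is in a similar state. Counting simple paths between two vertices is #P-complete (Valiant, 1979), even in subgraphs of the square lattice (Liśkiewicz et al., 2003). Approximation schemes exist for paths of logarithmic length (Alon et al., 2008) and for dense graphs (Dyer et al., 1998). Randall and Sinclair (2000) approximately count self-avoiding walks of given length in the full lattice, with a running time that is polynomial under a conjecture.

We show that, for nonnegative edge kernels, the normalized self-avoiding kernel can be approximated in randomized polynomial time whenever the random walk matrix series of each graph with itself converges. We also determine where approximation stops being possible:

| Graphs | Polynomial-time approximation | NP-hard |
|---|---|---|
| Directed, labeled, weighted | $\lambda\rho\le1$ | under the promise $\lambda\rho\le1+\gamma$, for any fixed $\gamma>0$ |
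| Undirected, degree at most $\Delta$, with $\Delta\ge3$ | $\lambda\le(\Delta-1)^{-2}$ | fixed $\lambda>(\Delta-1)^{-2}$ |
| Subgraphs of $\mathbb Z^d$, $d\ge2$ | fixed $\lambda<\mu_d^{-2}$ | fixed $\lambda>\mu_d^{-2}$ |

In the last two rows the edge kernel is at most one, and $\mu_d$ is the connective constant. The computational threshold on lattice subgraphs is thus the critical point of the self-avoiding walk model. The degree threshold parallels the one found by Weitz (2006) and Sly (2010) for independent sets. The corresponding probabilistic transition on graphs of large girth was studied by Yadin (2014).

When self-avoiding walks carry an inverse polynomial share of the weight of all walks, rejection sampling suffices. Their share can be exponentially small, however, for instance when the walks must start and stop far apart. Our algorithm covers this case. It relies on positive semi-definiteness to predict the future weight of a *pair* of paths from one number per path.

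### 1.2 Linear Algebra Concepts

Let $\kappa$ be a positive semi-definite (*p.s.d.*) kernel on edge labels, with feature map $\phi$ into an RKHS $\mathcal H$. **We assume throughout that $\kappa\ge0$.** Delta and Gaussian kernels qualify, and nonnegative edge weights can be absorbed into $\kappa$.

We work in the orthogonal sum $\mathbb R\oplus\mathcal H\oplus\mathcal H^{\otimes2}\oplus\cdots$. A *word* is a tensor $\phi(x_1)\otimes\cdots\otimes\phi(x_j)$, the empty word being $1\in\mathbb R$. Any two words have nonnegative inner product. This gives a fact that we call *monotonicity*: deleting terms from a nonnegative combination of words cannot increase its norm, or its inner product with another such combination. We also use that $\|f\otimes g\|=\|f\|\,\|g\|$ whenever $f\in\mathcal H^{\otimes j}$.

### 1.3 Graph Concepts

A graph $G=(V,E)$ is finite, directed, and has no loops or parallel edges. It need not be connected. An undirected edge stands for both of its orientations. Each edge $(u,v)$ carries a label $X_{uv}$, and $G$ comes with start and stop weights $p,q\in\mathbb R_{\ge0}^V$. Primes mark the corresponding objects of a second graph $G'$. Both graphs have at most $n$ vertices.

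A *path* of length $j\ge0$ is a walk $P=(P_0,\dots,P_j)$ with distinct vertices, that is, a self-avoiding walk.

The weight matrix $W_\times(G,G')$ of the direct product has the entry $\kappa(X_{uv},X'_{u'v'})$ in position $((u,u'),(v,v'))$ if both edges exist, and zero otherwise. We write $\rho(G)$ for the spectral radius of $W_\times(G,G)$. The series $\sum_j\lambda^jW_\times(G,G)^j$ converges exactly when $\lambda\rho(G)<1$.

If $c_j$ is the number of paths of length $j$ from the origin of $\mathbb Z^d$, then $\mu_d:=\lim_j c_j^{1/j}$. Subgraphs of $\mathbb Z^d$ need not be induced.

Algorithms receive $\lambda$, the start and stop weights, and the values of $\kappa$ on all pairs of edges of the two graphs as rational numbers. A fully polynomial randomized approximation scheme (FPRAS) achieves relative error $\varepsilon$ with probability $1-\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.

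### 1.4 Paper Outline

Section 2 defines the kernel and a parameter, the bubble, that controls the cost of approximating it. Section 3 gives the algorithm and applies it to weighted path sums. Section 4 proves the matching hardness results, using gadgets constructed in Appendix A. Section 5 discusses what remains open.

## 2. Self-Avoiding Walk Graph Kernels

We take the random walk kernel with geometric decay and keep only the pairs of walks in which neither walk repeats a vertex.

### 2.1 Kernel Definition

**Definition 1** *For $\lambda>0$, the self-avoiding walk kernel is*

$$
k(G,G'):=\sum_{j\ge0}\lambda^j\sum_{P,P'}p_{P_0}\,p'_{P'_0}\;q_{P_j}\,q'_{P'_j}\prod_{i=1}^j\kappa\big(X_{P_{i-1}P_i},X'_{P'_{i-1}P'_i}\big),\tag{1}
$$

*where $P$ and $P'$ range over the paths of length $j$ in $G$ and $G'$. The normalized kernel is $\bar k(G,G'):=k(G,G')/\sqrt{k(G,G)\,k(G',G')}$, provided that the denominator is nonzero.*

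Put $\varphi_{uv}:=\sqrt\lambda\,\phi(X_{uv})$, and let $\varphi(P)$ be the tensor product of these vectors along $P$. Define

$$
f^j_{uv}:=\sum_{\substack{\text{paths }P:\,u\to v\\ \text{of length }j}}\varphi(P),\qquad
\Psi_\ell(u):=\sum_{j\le\ell}\sum_vq_v\,f^j_{uv},\qquad
N_\ell(u):=\|\Psi_\ell(u)\|.\tag{2}
$$

**Lemma 2** *The kernel (1) is p.s.d., with feature map $\Psi(G):=\sum_up_u\Psi_{n-1}(u)$. Moreover,*

$$
\|\Psi(G)\|\le\sum_up_uN_{n-1}(u)\le\sqrt n\,\|\Psi(G)\|.\tag{3}
$$

**Proof** Expanding $\langle\Psi(G),\Psi(G')\rangle$ gives (1). The first inequality is the triangle inequality. Since all cross terms are nonnegative, $\|\Psi(G)\|^2\ge\sum_up_u^2N_{n-1}(u)^2$, and Cauchy–Schwarz gives the second. ∎

### 2.2 The Bubble

The following parameter is a variant of the bubble diagram from the theory of self-avoiding walks (Madras and Slade, 1993).

**Definition 3** *The bubble of $G$ is $B(G):=\max_{u,v,i,j}\|f^i_{uv}\|\,\|f^j_{vu}\|$.*

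The choice $u=v$, $i=j=0$ shows that $B(G)\ge1$. The bubble does not depend on $p$ or $q$.

**Lemma 4** *The bubble satisfies the following bounds.*

*(a) If $\lambda\rho(G)\le1$, then $B(G)=1$.*

*(b) Let $\Delta\ge3$ and $\kappa\le1$. If $G$ is undirected with degrees at most $\Delta$, and $\lambda\le(\Delta-1)^{-2}$, then $B(G)=1$.*

*(c) Let $\kappa\le1$. If $G$ is a subgraph of $\mathbb Z^d$ and $\lambda<\mu_d^{-2}$, then $B(G)$ is bounded in terms of $d$ and $\lambda$. For $d\ge5$ it is bounded in terms of $d$ alone for all $\lambda\le\mu_d^{-2}$.*

**Proof** (a) The tensor $f^i_{uv}\otimes f^j_{vu}$ is a sum over distinct closed walks of length $i+j$ at $u$. By monotonicity, its squared norm is at most the diagonal entry of $(\lambda W_\times(G,G))^{i+j}$ indexed by $(u,u)$. A diagonal entry of a nonnegative matrix is at most its spectral radius, which here is at most one.

(b) At most $\Delta(\Delta-1)^{j-2}\le(\Delta-1)^j$ paths of length $j\ge2$ join two given vertices, and at most one does for $j\le1$. Each has $\|\varphi(P)\|\le\lambda^{j/2}$, so $\|f^j_{uv}\|\le1$.

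(c) Likewise $\|f^j_{uv}\|\le c_j\lambda^{j/2}$, which is bounded in $j$ if $\sqrt\lambda<1/\mu_d$. For $d\ge5$, Hara and Slade (1992) proved that $c_j=O(\mu_d^j)$. ∎

Case (a) includes edges weighted by transition probabilities and compared by a label kernel with values in $[0,1]$, as in marginalized kernels. The matrix $W_\times$ is then substochastic, so $\lambda=1$ is allowed.

## 3. Efficient Computation

Our main result is an algorithm whose running time is polynomial in the bubble.

**Theorem 5** *Let $\kappa$ be nonnegative and p.s.d. There is a randomized algorithm that, given $G$, $G'$, $\lambda$, an integer $\beta\ge\max\{B(G),B(G')\}$ and $\varepsilon,\eta\in(0,1)$, returns a number $\hat k$ such that*

$$
|\hat k-k(G,G')|\le\varepsilon\sqrt{k(G,G)\,k(G',G')}
$$

*with probability at least $1-\eta$. Its running time is polynomial in the input size, $\beta$, $1/\varepsilon$ and $\log(1/\eta)$.*

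The algorithm grows pairs of paths, copying promising pairs and discarding others, as in the methods of Aldous and Vazirani (1994) and Grassberger (1997). It learns the weights that guide this process from its own earlier runs, an idea used by Randall and Sinclair (2000) and Jerrum et al. (2004).

We judge a path ending at $v$, with $\ell$ steps left, by the number $N_\ell(v)$. This ignores both the vertices it has visited and its partner in the other graph, so it can be far too optimistic for an individual path. We first show that it is only polynomially too optimistic in total.

### 3.1 A Shortcut Inequality

Put $L:=n^3\beta$. The next proof cuts two paths at their first intersection, as in the classical bubble bound for lattice walks (Madras and Slade, 1993, Section 1.5). Here the cut is made in the tensor algebra.

**Lemma 6** *For all vertices $u,v$ and all $j,\ell\ge0$,*

$$
\|f^j_{uv}\|\,N_\ell(v)\le L\,N_{j+\ell}(u).\tag{4}
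$$

**Proof** Write $q(Q)$ for the stop weight of the last vertex of a path $Q$. The left side of (4) is the norm of

$$
f^j_{uv}\otimes\Psi_\ell(v)=\sum_{P,Q}q(Q)\,\varphi(P)\otimes\varphi(Q),\tag{5}
$$

where $P$ is a path of length $j$ from $u$ to $v$, and $Q$ is a path of length at most $\ell$ from $v$.

Let $w$ be the first vertex of $P$ that lies on $Q$. It exists because $v$ lies on both. Split the paths at $w$ as $P=P^-P^+$ and $Q=Q^-Q^+$. By the choice of $w$, the concatenation $R:=P^-Q^+$ is a path. It starts at $u$, has length at most $j+\ell$, and satisfies $q(R)=q(Q)$.

Group the terms of (5) by $w$ and by the lengths $a$ of $P^-$ and $b$ of $Q^-$. There are at most $n^3$ groups. Within a group, the triple $(R,P^+,Q^-)$ determines $(P,Q)$. The group is therefore a subsum of

$$
\sum_{R:\,R_a=w}q(R)\;\varphi(R_0,\dots,R_a)\otimes f^{j-a}_{wv}\otimes f^b_{vw}\otimes\varphi(R_a,R_{a+1},\dots),\tag{6}
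$$

where $R$ ranges over the paths from $u$ of length between $a$ and $j+\ell$.

Inserting a fixed homogeneous tensor after position $a$ of every word multiplies all inner products by the squared norm of that tensor. Hence the norm of (6) equals

$$
\|f^{j-a}_{wv}\|\,\|f^b_{vw}\|\,\Big\|\sum_{R:\,R_a=w}q(R)\varphi(R)\Big\|,
$$

which is at most $\beta N_{j+\ell}(u)$ by monotonicity. Each group has at most this norm, again by monotonicity. The triangle inequality now gives (4). ∎

### 3.2 A Branching Estimator

Fix a horizon $\ell\le n-1$. Numbers $h_i(v)$, for $0\le i\le\ell$ and $v\in V$, are *$\alpha$-guides* for $G$ if

$$
N_i(v)\le h_i(v)\le\alpha N_i(v).
$$

Suppose that we have $\alpha$-guides $h$ for $G$ and $h'$ for $G'$. We shall estimate the truncated kernel $T$ on the scale $M$, where

$$
T:=\sum_{u,u'}p_up'_{u'}\langle\Psi_\ell(u),\Psi'_\ell(u')\rangle,\qquad
M:=\sum_{u,u'}p_up'_{u'}N_\ell(u)N'_\ell(u').
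$$

Consider the tree whose nodes are the pairs $z=(P,P')$ of paths of a common length $j\le\ell$. The parent of a pair is obtained by deleting both last edges. The pairs of length zero are the children of an extra root $o$. If $P$ and $P'$ end at $v$ and $v'$, put

$$
\omega(z):=p_{P_0}p'_{P'_0}\langle\varphi(P),\varphi(P')\rangle,\qquad
t(z):=\omega(z)\,q_vq'_{v'},\qquad
w(z):=\omega(z)\,h_{\ell-j}(v)\,h'_{\ell-j}(v').
$$

These numbers can be computed from the guides and the values of $\kappa$. At the root put $t(o):=0$ and $w(o):=\tau$, where $\tau>0$ is a parameter.

Let $T(z)$ be the sum of $t$ over the subtree at $z$, including $z$ itself, so that $T(o)=T$. For $z\ne o$, drop the requirement that the continuations avoid $P$ and $P'$. Monotonicity and Cauchy–Schwarz then give

$$
T(z)\le\omega(z)\,\langle\Psi_{\ell-j}(v),\Psi'_{\ell-j}(v')\rangle\le w(z).\tag{7}
$$

We may thus delete every node with $w(z)=0$, together with its subtree, without changing $T$.

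The estimator starts with one particle at $o$. For each child $y$ of $z$, a particle at $z$ creates a random number $\xi$ of particles at $y$. This number is $w(y)/w(z)$, rounded up or down at random so as to preserve its mean. In particular $\operatorname{Var}\xi\le\mathbb E\xi$. All roundings are independent. The output is

$$
Y:=\tau\sum_{\text{particles}}\frac{t(z)}{w(z)},
$$

where $z$ denotes the position of the particle.

**Lemma 7** *We have $\mathbb EY=T$ and $\operatorname{Var}Y\le n\tau T$. The expected number of particles created is at most $\alpha^2n^3L^2M/\tau$.*

**Proof** Let $U_z$ be the sum of $t/w$ over one particle at $z$ and all its descendants. The expected number of these particles at a node $y$ of the subtree is $w(y)/w(z)$. Hence $\mathbb EU_z=T(z)/w(z)$. As $Y=\tau U_o$, this gives the mean.

For a child $y$ of $z$, inequality (7) gives $(\mathbb EU_y)^2\le\mathbb EU_y$. The formula for the variance of a random sum yields

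$$
\operatorname{Var}U_z\le\sum_{y\text{ child of }z}\frac{w(y)}{w(z)}\Big(\operatorname{Var}U_y+\frac{T(y)}{w(y)}\Big).
$$

Therefore $w(z)\operatorname{Var}U_z\le T(z)+\sum_yw(y)\operatorname{Var}U_y$. By induction, $w(z)\operatorname{Var}U_z$ is at most $T(z)$ times the height of the subtree at $z$. The whole tree has height at most $\ell+1\le n$, so $\operatorname{Var}Y\le n\tau T$.

Finally, the expected number of particles created is $\sum_{z\ne o}w(z)/\tau$. By Cauchy–Schwarz,

$$
\sum_{z\ne o}w(z)\le\alpha^2\sum_{j=0}^{\ell}\Big(\sum_{u,v}p_u\|f^j_{uv}\|N_{\ell-j}(v)\Big)\Big(\sum_{u',v'}p'_{u'}\|f'^{\,j}_{u'v'}\|N'_{\ell-j}(v')\Big).
$$

Lemma 6, applied in each graph separately, bounds the right side by $\alpha^2\,n\,(nL)^2M$. ∎

### 3.3 Learning the Guides

**Proof of Theorem 5** We abort a run of the estimator once its number of particles exceeds ten times the polynomial bound on the expectation given below. This happens with probability at most $1/10$. Every estimate is the median of $O(\log(2n/\eta))$ independent runs.

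*Stage 1: guides.* We compute $2$-guides for $G$ by induction on the horizon, and then do the same for $G'$. Start with $h_0(v):=q_v=N_0(v)$. Suppose that $2$-guides are known below level $\ell$, and put

$$
g(v):=q_v+\sum_{u:\,(v,u)\in E}\|\varphi_{vu}\|\,h_{\ell-1}(u).
$$

The vector $\Psi_\ell(v)$ is a subsum of $q_v+\sum_u\varphi_{vu}\otimes\Psi_{\ell-1}(u)$, so $N_\ell(v)\le g(v)$. Conversely, $q_v\le N_\ell(v)$, and Lemma 6 with $j=1$ gives $g(v)\le2nL\,N_\ell(v)$. Round $g(v)$ up to a rational number, by a factor of at most two. Using $g$ at level $\ell$, we now have $\alpha$-guides with $\alpha:=4nL$.

These crude values can be refined. If $g(v)=0$, set $h_\ell(v):=0$. Otherwise run the estimator on two copies of $G$, with both start vectors equal to the indicator of $v$, and with

$$
\tau:=\frac{g(v)^2}{100\,n\alpha^2}.
$$

Here $T=M=N_\ell(v)^2$ and $T/(100n\alpha^2)\le\tau\le T/(100n)$. By Lemma 7 the variance is at most $T^2/100$, and the expected number of particles is at most $100\,n^4\alpha^4L^2$.

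By Chebyshev's inequality, a run finishes with output in $[2T/3,4T/3]$ with probability at least $1-9/100-1/10>4/5$. If the median $Y$ lies in this interval, any positive $h_\ell(v)$ with

$$
\tfrac32Y\le h_\ell(v)^2\le3Y
$$

is a $2$-guide. The accuracy is thus restored at each level, and errors do not accumulate.

*Stage 2: the kernel.* Take $\ell=n-1$, the given start weights, and the $2$-guides. Then $T=k(G,G')$. Put $\Gamma:=\sqrt{k(G,G)k(G',G')}$. Lemma 2 gives $T\le\Gamma\le M\le n\Gamma$.

Replacing $N,N'$ by $h,h'$ in the definition of $M$ gives a known number $\widehat M\in[M,4M]$. If $\widehat M=0$, return zero. Otherwise run the estimator with $\tau:=\varepsilon^2\widehat M/(40n^2)$. The variance is at most $\varepsilon^2\Gamma^2/10$, and the expected number of particles is at most $160\,n^5L^2/\varepsilon^2$. A run therefore finishes within $\varepsilon\Gamma$ of $T$ with probability at least $4/5$. Return the median.

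*Failure probability and cost.* At most $2n^2+1$ medians are taken. Given that the earlier ones are correct, each fails with probability at most $\eta/(4n^2+2)$, by Hoeffding's inequality.

Processing a particle means inspecting at most $n^2$ children. All nonzero guides can be chosen as an integer in $\{4,5,6,7\}$ times a power of two. While they are correct, every number that occurs has polynomial bit length. Fair coins simulate the rational roundings with total error at most $\eta/2$. We stop the algorithm if it exceeds the resulting polynomial time bound. ∎

### 3.4 Special Cases

**Corollary 8** *In each case of Lemma 4, with $d$ and $\lambda$ fixed in case (c), there is an FPRAS for $k(G,G)$. For two such graphs, $\bar k(G,G')$ can be computed to additive error $\varepsilon$, with probability $1-\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.*

**Proof** Apply Theorem 5 to $(G,G)$, $(G',G')$ and $(G,G')$, with parameters $\varepsilon/3$ and $\eta/3$. The resulting quotient has error at most $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$. ∎

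To obtain a *p.s.d.* Gram matrix for $m$ graphs, estimate its entries symmetrically to within $\varepsilon/m$ and add $\varepsilon\mathbf I$.

Theorem 5 also applies to pairs of vertices in a single graph. For a nonnegative square matrix $W$ and indices $s\ne t$, define the *path sum*

$$
Z_W(s,t):=\sum_{\text{paths }P:\,s\to t}\ \prod_iW_{P_{i-1}P_i}.
$$

This is the self-avoiding counterpart of $[(\mathbf I-W)^{-1}]_{st}$.

**Theorem 9** *There is an FPRAS for $Z_W(s,t)$ in each of the following cases, where $A$ denotes an unweighted adjacency matrix.*

*(a) $W$ is any nonnegative matrix of spectral radius at most one.*

*(b) $W=xA$ for an undirected graph with degrees at most $\Delta$, where $\Delta\ge3$ and $0<x\le1/(\Delta-1)$.*

*(c) $W=xA$ for a subgraph of $\mathbb Z^d$, where $d$ and $0<x<1/\mu_d$ are fixed.*

**Proof** Let the edges of $G$ be the off-diagonal positions $e$ with $W_e>0$. Give each edge its own label, with $\kappa(e,e)=W_e$ and $\kappa(e,e')=0$ for $e\ne e'$. Take $\lambda=1$, and let $p$ and $q$ be the indicators of $s$ and $t$.

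Distinct paths of positive length now have orthogonal features. Thus $k(G,G)=Z_W(s,t)$, and $\|f^j_{uv}\|^2$ is the total weight of the paths of length $j$ from $u$ to $v$.

In case (a), $\|f^i_{uv}\|^2\|f^j_{vu}\|^2\le[W^{i+j}]_{uu}\le1$. In cases (b) and (c), the path counts in the proof of Lemma 4 bound $\|f^j_{uv}\|^2$ by $1$ and by $\sup_jc_jx^j$, respectively. Now apply Theorem 5 with $G'=G$. ∎

Case (a) contains all transition matrices. For any finite Markov chain, we can therefore approximate the probability of getting from $s$ to $t$ without visiting a state twice. The error is relative, however small that probability is.

## 4. Hardness Beyond the Threshold

We now show that the constants in Lemma 4 and Theorem 9 are the true thresholds for approximation. The hard instances are undirected, unweighted and unlabeled, so $\kappa\equiv1$.

**Theorem 10** *Let $\mathcal C$ be either the undirected graphs with degrees at most $\Delta$, where $\Delta\ge3$ and $x_c:=1/(\Delta-1)$, or the finite subgraphs of $\mathbb Z^d$, where $d\ge2$ and $x_c:=1/\mu_d$.*

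*(a) For every fixed rational $\lambda>x_c^2$, it is NP-hard to distinguish $\bar k(G,G')\le0.01$ from $\bar k(G,G')\ge0.99$, for $G,G'\in\mathcal C$ with uniform start and stop weights.*

*(b) For every fixed rational $x>x_c$, it is NP-hard to approximate $Z_{xA}(s,t)$ on $\mathcal C$ within any constant factor.*

*(c) For every fixed $\gamma>0$, the problem in (a) is NP-hard under the promise $\lambda\rho(G),\lambda\rho(G')\le1+\gamma$. Likewise, approximating $Z_W(s,t)$ within any constant factor is NP-hard for nonnegative $W$ of spectral radius at most $1+\gamma$.*

### 4.1 Amplifiers

Replacing edges by chains of gadgets to favor long paths is a device of Jerrum et al. (1986). We need gadgets that work arbitrarily close to $x_c$.

Let $D$ be an undirected graph with two *terminals* of degree one. Write $Z_D(y)$ for the sum of $y^{\text{length}}$ over the paths from one terminal to the other. We call $D$ an *amplifier at $x$* if $Z_D(x)>1$. Let $J[D]$ be the graph obtained from $J$ by replacing each edge with a copy of $D$, whose terminals are identified with the ends of that edge.

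**Lemma 11** *For $\mathcal C$ as in Theorem 10 and every real $x>x_c$, there is an amplifier $D$ at $x$ such that $J[D]\in\mathcal C$ for every finite subgraph $J$ of $\mathbb Z^2$ with degrees at most three.*

The proof is in Appendix A. For any graph $J$, let $c_j(J)$ count its paths of length $j$, and put $\chi(J;y):=\sum_jc_j(J)y^j$.

**Lemma 12** *Fix $D$ and a compact interval $I\subset(0,\infty)$. There is a constant $C$ such that, for all $y\in I$ and all $J$ with degrees at most three,*

$$
\chi(J;Z_D(y))\le\chi(J[D];y)\le C\,\chi(J;Z_D(y)).
$$

**Proof** A path of $J$, together with a crossing of the gadget on each of its edges, gives a path of $J[D]$. Distinct choices give distinct paths, which proves the first inequality.

Every path of $J[D]$ that meets $V(J)$ has this form, apart from two end pieces that each stay within one gadget. The choices for an end piece have total weight at most $1+3\chi(D;y)$. The paths that miss $V(J)$ have total weight at most $\frac32|V(J)|\,\chi(D;y)$, and $|V(J)|\le\chi(J;Z_D(y))$. ∎

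### 4.2 The Reduction

Deciding whether a finite subgraph of $\mathbb Z^2$ with degrees at most three has a Hamiltonian cycle is NP-complete (Papadimitriou and Vazirani, 1984). Let $J_0$ be such a graph with $r$ vertices, where we may assume that $r$ is large.

Let $s$ be the top vertex of the leftmost column. Its only possible neighbors lie below it and to its right. We may assume that both are neighbors, since otherwise there is no Hamiltonian cycle. Every Hamiltonian cycle then uses the edge from $s$ to the vertex $t$ below it. Delete this edge, and attach to each of $s$ and $t$ a *tail* of two edges pointing left. The result $J$ is a subgraph of $\mathbb Z^2$ with degrees at most three. So is the graph $J_m$ obtained by stretching each edge of $J$ into $m$ edges.

**Lemma 13** *Every path of $J_m$ has length at most $m(r+3)$. If $J_0$ is Hamiltonian, a path between the tips of the tails attains this length. Otherwise every path has length at most $m(r+2)$.*

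**Proof** A path that misses $V(J_0)$ has length at most $2m$. A path through $i\ge1$ vertices of $J_0$ consists of $i-1$ stretched edges and two end pieces. An end piece has length at most $2m$ if it lies in a tail, and at most $m$ otherwise. This gives the first claim.

A length above $m(r+2)$ requires $i=r$ and both end pieces in tails. Such a path yields a Hamiltonian path from $s$ to $t$, and hence a Hamiltonian cycle of $J_0$. Conversely, a Hamiltonian cycle yields a path of length $m(r+3)$ between the tips. ∎

**Proof of Theorem 10** In part (a) put $x:=\sqrt\lambda$. Fix an amplifier $D$ at $x$ from Lemma 11, and put $\psi(\theta):=\log Z_D(xe^\theta)$. Then $\psi$ is smooth and positive on some fixed interval $[-\theta_0,\theta_0]$.

Let $m:=2r^4$ and $K:=m(r+\frac52)$. Let $G_0:=J_m[D]$, and let $G'$ be a chain of $K$ copies of $D$. Let $G$ be the disjoint union of $G_0$ and $G'$. These graphs belong to $\mathcal C$ and have size polynomial in $r$.

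A path of $J_m$ is determined by its start, its length, its first step and at most $r$ binary choices. There are thus $e^{O(r)}$ such paths. Here and below, implied constants depend only on $D$ and $x$. For $|\theta|\le\theta_0$, Lemmas 12 and 13 give

$$
\log\chi(G';xe^\theta)=K\psi(\theta)+O(r),\tag{8}
$$

$$
\log\chi(G_0;xe^\theta)\ \begin{cases}=(K+m/2)\,\psi(\theta)+O(r)&\text{if $J_0$ is Hamiltonian,}\\ \le(K-m/2)\,\psi(\theta)+O(r)&\text{otherwise.}\end{cases}\tag{9}
$$

*(a)* Put $\mathbf a:=(c_j(G_0)x^j)_j$ and $\mathbf b:=(c_j(G')x^j)_j$. The feature vectors of $G$ and $G'$ are positive multiples of $\mathbf a+\mathbf b$ and $\mathbf b$, so

$$
\bar k(G,G')=\frac{\langle\mathbf a+\mathbf b,\mathbf b\rangle}{\|\mathbf a+\mathbf b\|\,\|\mathbf b\|}.
$$

Both $\mathbf a$ and $\mathbf b$ have polynomially many nonzero entries. Hence (8) and (9) at $\theta=0$ also hold for $\log\|\mathbf b\|$ and $\log\|\mathbf a\|$.

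If $J_0$ is not Hamiltonian, then $\|\mathbf a\|/\|\mathbf b\|\le e^{-m\psi(0)/2+O(r)}$. Thus $\bar k(G,G')\to1$ as $r\to\infty$.

If $J_0$ is Hamiltonian, the same bound holds for $\|\mathbf b\|/\|\mathbf a\|$. We show that the two vectors are also nearly orthogonal. Since all their entries are nonnegative,

$$
\langle\mathbf a,\mathbf b\rangle\le\chi(G_0;xe^{-\theta})\,\chi(G';xe^\theta).
$$

By (8) and (9),

$$
\log\frac{\langle\mathbf a,\mathbf b\rangle}{\|\mathbf a\|\|\mathbf b\|}\le K\big[\psi(\theta)+\psi(-\theta)-2\psi(0)\big]+\frac m2\big[\psi(-\theta)-\psi(0)\big]+O(r).
$$

Take $\theta=r^{-2}$. The first bracket is $O(\theta^2)$. The second is at most $-\theta$, because every crossing of $D$ has at least one edge. The right side is therefore at most $-r^2+O(r)$. As $\|\mathbf a+\mathbf b\|\ge\|\mathbf a\|$, we conclude that

$$
\bar k(G,G')\le\frac{\langle\mathbf a,\mathbf b\rangle}{\|\mathbf a\|\|\mathbf b\|}+\frac{\|\mathbf b\|}{\|\mathbf a\|}\to0.
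$$

*(b)* Consider the path sum between the tips of the tails in $G_0$. It is at least $e^{(K+m/2)\psi(0)}$ if $J_0$ is Hamiltonian. Otherwise it is at most $e^{(K-m/2)\psi(0)+O(r)}$, by (9). The ratio of these bounds tends to infinity.

*(c)* Choose $\Delta\ge3$ and a rational $x>1/(\Delta-1)$ with $(x\Delta)^2\le1+\gamma$, and put $\lambda:=x^2$. On graphs with degrees at most $\Delta$, we have $\lambda\rho(G)\le(x\Delta)^2$, and $xA$ has spectral radius at most $x\Delta\le1+\gamma$. Now apply (a) and (b). ∎

### 4.3 Why the Kernel Is Normalized

The error in Theorem 5 is relative on the diagonal of the Gram matrix. Off the diagonal, no choice of $\lambda$ permits this unless NP has randomized polynomial-time algorithms.

**Proposition 14** *For every fixed $\lambda>0$, deciding whether $k(G,G')>0$ is NP-hard for unlabeled subgraphs of $\mathbb Z^2$ with degrees at most three and given start and stop vertices.*

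**Proof** Take $G=J$, starting and stopping at the tips of its tails. Let $G'$ be a path with $r+3$ edges, starting and stopping at its ends. By Lemma 13 with $m=1$, the kernel is positive exactly when $J_0$ is Hamiltonian. ∎

## 5. Outlook and Discussion

For nonnegative edge kernels and geometric decay, tottering can be removed entirely at polynomial cost. This holds throughout the range in which the random walk series of each graph with itself converges, provided that we accept a small additive error in the normalized kernel. The two halves of the argument concern the same quantity. If round trips carry bounded weight, the collisions of a path with its past can be cut out at bounded cost. If a gadget gains weight each time it is crossed, chains of such gadgets encode Hamiltonicity.

The polynomial in Theorem 5 has high degree, and we make no claim about practical speed. Given $2$-guides, the variance bound in Lemma 7 is modest, so the main loss lies in the worst-case particle count.

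Our proof uses $\kappa\ge0$ in an essential way, and does not cover edge kernels that take negative values. It also leaves open the critical point on $\mathbb Z^d$ for $d=2,3,4$. By Theorem 5, the conjectured estimate $c_j\le j^{O(1)}\mu_d^j$ would give a polynomial running time uniformly for $\lambda\le\mu_d^{-2}$.

## Appendix A. Amplifiers: Proof of Lemma 11

### A.1 Bounded Degree

Let $x>1/(\Delta-1)$, and let $j$ be large. Replace each vertex of the complete graph $K_{\Delta+1}$ by $3j^2$ vertices. Replace each edge by an independent, uniformly random perfect matching between the corresponding sets. The result is a simple $\Delta$-regular graph. Fix one of its vertices $a$.

At least $(\Delta-1)^j$ walks of length $j$ without immediate reversals start at the image of $a$ in $K_{\Delta+1}$. They lift to distinct walks from $a$. Follow one lift, revealing matching edges as they are used. While the lift is self-avoiding, its next edge has not yet been revealed. The other end of that edge is uniform among at least $3j^2-j\ge2j^2$ vertices, of which at most $j$ have been visited. So the lift is a path with probability at least $1/2$.

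Some outcome therefore has at least $(\Delta-1)^j/2$ paths of length $j$ from $a$. Sort them by their first and last directed edges into at most $3\Delta^2(\Delta+1)j^2$ classes. Since $x(\Delta-1)>1$, some class has total weight above one when $j$ is large.

Declare the two ends of this class to be terminals, and delete all other edges at them. The paths of the class survive, so the result $D$ is an amplifier. Since $\Delta\ge3$, the graph $J[D]$ has degrees at most $\Delta$.

### A.2 Lattices

Let $x>1/\mu_d$, and let $\mathbf e_1$ be the first coordinate vector. A *bridge* is a path from the origin whose first coordinate, after the start, is positive and at most its final value. The number $b_j$ of bridges of length $j$ satisfies $b_j^{1/j}\to\mu_d$ (Hammersley and Welsh, 1962).

There are at most $(2j+1)^d$ possible endpoints. For large $j$, the bridges of length $j$ to some endpoint $z$ therefore have total weight $S$ with $xS^2>1$. Take the union of these bridges, its mirror image in the hyperplane $y_1=z_1+\frac12$, and the edge from $z$ to $z+\mathbf e_1$. This is an amplifier with terminals $0$ and $(2z_1+1)\mathbf e_1$. Its other vertices satisfy $0<y_1<2z_1+1$ and $|y_i|\le j$ for $i\ge2$.

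Place translates of this amplifier in series, and add a straight stem of $j$ edges at each end. With enough translates, the gain exceeds the cost of the stems. We obtain an amplifier $D$ with terminals $0$ and $\Lambda\mathbf e_1$, for some integer $\Lambda$, whose other vertices satisfy

$$
\max_{i\ge2}|y_i|<\min\{y_1,\Lambda-y_1\}.\tag{10}
$$

Scale $J\subset\mathbb Z^2\subset\mathbb Z^d$ by $\Lambda$, and lay a congruent copy of $D$ along each edge. By (10), a nonterminal vertex has a unique coordinate that is farthest from $\Lambda\mathbb Z$. This coordinate gives the direction of its edge, and rounding the coordinates then identifies the edge. Distinct copies thus meet only in terminals, and $J[D]$ is a subgraph of $\mathbb Z^d$. ∎
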